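\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,bm,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wt}{\operatorname{wt}}
\newcommand{\wtH}{\operatorname{wt}_{\mathrm{H}}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vzero}{\mathbf{0}}

\begin{document}

\title{A Short Proof of the Error-Correction Bounds\\ for the Weighted-Hamming Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted-Hamming metric measures errors on independent parallel channels of unequal reliability.
For a nonzero linear code with minimum distance $d$ and positive integer scaling factors $\lambda_1\leq\dots\leq\lambda_m$, Bitzer, Ravagnani, and Weger proved that the error-correction capability lies between $\lfloor (d-1)/2\rfloor$ and $\lfloor (d+\lambda_m)/2\rfloor-1$.
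We give a simpler, self-contained proof of this theorem.
The upper bound follows from one observation: a nonzero codeword has a prefix and a suffix that share a single position and whose weights both exceed the error-correction capability.
The same argument sharpens the bound when the heavily scaled blocks have small total weight, and it applies to nonlinear and polyalphabetic codes.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a codeword is spread over several independent symmetric channels, an error is less likely on a reliable subchannel than on a noisy one.
The \emph{weighted-Hamming metric} accounts for this by scaling the number of errors in each subchannel by its own factor.
Perfect codes for this metric appear in \cite{bezzateev2013,moon2018}, and a systematic study was begun by Bitzer, Ravagnani, and Weger \cite{brw2024}.

In the Hamming metric, and more generally for normal discrepancy functions \cite{silva2009}, the minimum distance $d$ of a code determines its error-correction capability $\tau$.
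This fails for the weighted-Hamming metric.
Its replacement is \cite[Thm.~5]{brw2024}: for a nonzero linear code and positive integer scaling factors $\lambda_1\leq\dots\leq\lambda_m$, written without rounding,
\begin{equation}\label{eq:main}
d\;\leq\;2(\tau+1)\;\leq\;d+\lambda_m .
\end{equation}
Through \eqref{eq:main}, the distance bounds of \cite{brw2024} become statements about correctable errors.
The proof in \cite{brw2024} deals the nonzero entries of a codeword alternately to two vectors, separates the blocks of even and odd Hamming weight, and estimates an alternating sum of the sorted scaling factors.
It is the only proof of \eqref{eq:main} that we know of in the literature; the sequel \cite{brw2026} uses the relation without reproving it.

Splitting a weighted set into two nearly equal parts is a classical task.
Its connection to the packing radius of a code is developed for poset metrics in \cite{doliveira2013}.
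Splits that are good enough for \eqref{eq:main} can also be obtained from Graham's list scheduling on two machines \cite{graham1966}, or from the left-to-right scans used to divide a row of indivisible items fairly \cite{suksompong2019,bilo2022}.
Like the proof in \cite{brw2024}, these routes construct a split and then verify that it is balanced.

This work proves \eqref{eq:main} without constructing a balanced split.
We scan a codeword until the accumulated weight exceeds $\tau$, and the definition of $\tau$ then bounds the weight of the rest.
The scan is borrowed from fair division, and the position at which it stops is analogous to the \emph{lumpy tie} of \cite{bilo2022}, an item that is counted with both sides.
What we add is the use of $\tau$ itself as the threshold.

Section~\ref{sec:metric} sets up the notation and contains the complete proof.
In Section~\ref{sec:bounds}, we read two further bounds off the same argument.
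Section~\ref{sec:conc} closes with a summary.

\section{The Weighted-Hamming Metric}\label{sec:metric}

We divide the positions $1,\dots,n$ into $m$ consecutive blocks of lengths $n_1,\dots,n_m$, one for each subchannel.
The Hamming weight is denoted by $\wtH$.

\begin{definition}[Weighted-Hamming metric]
Let $\bm{\lambda}=(\lambda_1,\dots,\lambda_m)$ consist of positive integers with $\lambda_1\leq\dots\leq\lambda_m$.
A vector $\vx\in\F_q^n$ with blocks $\vx_\ell\in\F_q^{n_\ell}$ has \emph{weight}
\[
\wt(\vx)=\sum_{\ell=1}^m\lambda_\ell\wtH(\vx_\ell),
\]
and its \emph{distance} from $\vy\in\F_q^n$ is $d(\vx,\vy)=\wt(\vx-\vy)$.
\end{definition}

Let $\code\subseteq\F_q^n$ be a nonzero linear code.
Its \emph{minimum distance} $d(\code)$ is the least weight of a nonzero codeword.
Its \emph{error-correction capability} is the largest integer radius for which the balls around the codewords are pairwise disjoint.
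As in \cite{brw2024,silva2009}, we write it as
\begin{equation}\label{eq:tau}
\tau(\code)=\min_{\vc\in\code\setminus\{\vzero\},\ \vr\in\F_q^n}\max\{\wt(\vr),\wt(\vc-\vr)\}-1 .
\end{equation}
Codes with the same minimum distance can differ in this parameter, even for length three.

\begin{example}\label{ex:two}
Take $(n_1,n_2)=(2,1)$ and $\bm{\lambda}=(3,6)$.
The codes $\code_1=\langle(1,1,0)\rangle$ and $\code_2=\langle(0,0,1)\rangle$ both have minimum distance $6$.
The word $(1,1,0)$ is a sum of two vectors of weight $3$, and no nonzero vector is lighter, so $\tau(\code_1)=2$.
If two vectors add up to a nonzero word of $\code_2$, one of them is nonzero in the last position and has weight at least $6$.
The choice $\vr=\vzero$ attains this value, so $\tau(\code_2)=5$.
\end{example}

The next theorem limits how large such a difference can be.
In its proof, $\vc_{[a,b]}\in\F_q^n$ is the vector that agrees with $\vc$ in the positions $a,\dots,b$ and is zero elsewhere; in particular, $\vc_{[1,0]}=\vzero$.

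\begin{theorem}[{\cite[Thm.~5]{brw2024}}]\label{thm:main}
Every nonzero linear code $\code\subseteq\F_q^n$ satisfies
\[
\left\lfloor\frac{d(\code)-1}{2}\right\rfloor\leq\tau(\code)\leq\left\lfloor\frac{d(\code)+\lambda_m}{2}\right\rfloor-1 .
\]
\end{theorem}

\begin{proof}
Put $d=d(\code)$ and $t=\tau(\code)+1$.
Since $t$ is an integer, the claim is $d\leq 2t\leq d+\lambda_m$.
By \eqref{eq:tau}, some nonzero codeword is a sum of two vectors of weight at most $t$, so the triangle inequality gives $0<d\leq 2t$.

Now let $\vc\in\code$ have weight $d$.
Taking $\vr=\vzero$ in \eqref{eq:tau} shows $\wt(\vc)\geq t$, so there is a first position $j$ with $\wt(\vc_{[1,j]})\geq t$.
Then $\vr=\vc_{[1,j-1]}$ has weight less than $t$, and \eqref{eq:tau} forces $\vc-\vr=\vc_{[j,n]}$ to have weight at least $t$.
The intervals $[1,j]$ and $[j,n]$ share only position $j$, hence
\begin{equation}\label{eq:overlap}
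2t\leq\wt(\vc_{[1,j]})+\wt(\vc_{[j,n]})\leq d+\lambda_m,
\end{equation}
as claimed.
\end{proof}

Both bounds can hold with equality: in Example~\ref{ex:two}, they read $2\leq\tau\leq5$.
The proof involves no case distinction, and the blocks enter only through the fact that one position weighs at most $\lambda_m$.
It also explains the term $\lambda_m$, which pays for the position that is counted twice.

\section{Further Bounds}\label{sec:bounds}

The proof of Theorem~\ref{thm:main} gives more than its statement.
First, the shared position cannot be very close to the end of the codeword, because the suffix has weight at least $t$.
This can replace $\lambda_m$ by a smaller scaling factor.

\begin{theorem}[Refined upper bound]\label{thm:refined}
Let $\code\subseteq\F_q^n$ be a nonzero linear code with minimum distance $d$, and let $s\in\{1,\dots,m\}$ satisfy $\sum_{\ell>s}n_\ell\lambda_\ell\leq(d+\lambda_s)/2$.
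Then
\[
\tau(\code)\leq\left\lfloor\frac{d+\lambda_s}{2}\right\rfloor-1 .
\]
\end{theorem}

\begin{proof}
Take $t$, $\vc$, and $j$ as in the proof of Theorem~\ref{thm:main}.
If $j$ lies in one of the first $s$ blocks, then \eqref{eq:overlap} holds with $\lambda_s$ in place of $\lambda_m$.
Otherwise, $t\leq\wt(\vc_{[j,n]})\leq\sum_{\ell>s}n_\ell\lambda_\ell$.
In both cases, the integer $t$ is at most $(d+\lambda_s)/2$.
\end{proof}

The choice $s=m$ is always admissible and returns the upper bound of Theorem~\ref{thm:main}.
A smaller $s$ can determine $\tau(\code)$ exactly.

\begin{example}
For $(n_1,n_2)=(7,1)$ and $\bm{\lambda}=(1,7)$, the repetition code $\code$ has minimum distance $14$.
Theorem~\ref{thm:main} gives $6\leq\tau(\code)\leq9$.
The alternating split of \cite{brw2024} has parts of weights $4$ and $10$, so it yields no better upper bound.
Theorem~\ref{thm:refined} applies with $s=1$ and shows $\tau(\code)=6$.
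\end{example}

Second, the prefixes of $\vc$ serve only as a shortest path from $\vzero$ to $\vc$ with small steps.
Let $(X,d)$ be any finite metric space with integer distances, and let $\code\subseteq X$ have at least two elements.
Denote by $d(\code)$ the least distance between distinct codewords, and extend \eqref{eq:tau} by
\begin{equation}\label{eq:taugen}
\tau(\code)=\min_{\substack{c,c'\in\code,\ c\neq c'\\ r\in X}}\max\{d(c,r),d(r,c')\}-1 .
\end{equation}

\begin{theorem}[Bound along a shortest path]\label{thm:path}
Let $X$ and $\code$ be as above.
Suppose that two distinct codewords $c,c'$ are joined by points $c=x_0,x_1,\dots,x_N=c'$ of $X$ such that the step lengths $a_i=d(x_{i-1},x_i)$ are at most $\lambda$ and add up to $d(\code)$.
Then
\[
d(\code)\leq2(\tau(\code)+1)\leq d(\code)+\lambda .
\]
\end{theorem}

\begin{proof}
Put $t=\tau(\code)+1$.
The triangle inequality gives $0<d(\code)\leq2t$, and $r=c$ in \eqref{eq:taugen} gives $d(c,c')\geq t$.
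Let $j\geq1$ be the first index with $d(c,x_j)\geq t$.
Then $d(c,x_{j-1})<t$, so $d(x_{j-1},c')\geq t$ by \eqref{eq:taugen}.
Using the triangle inequality again,
\[
2t\leq\sum_{i=1}^{j}a_i+\sum_{i=j}^{N}a_i=d(\code)+a_j\leq d(\code)+\lambda.\qedhere
\]
\end{proof}

In the weighted-Hamming metric, we obtain such a path with $\lambda=\lambda_m$ by taking two codewords at minimum distance and changing one into the other, position by position.
This uses no algebraic structure.
Theorem~\ref{thm:main} therefore holds for every code with at least two words, linear or not.
It also holds for polyalphabetic codes, where each position has its own finite alphabet and a disagreement in block $\ell$ contributes $\lambda_\ell$ to the distance.

\section{Conclusion}\label{sec:conc}

This paper reproves the relation of \cite{brw2024} between the minimum weighted-Hamming distance of a nonzero linear code and its error-correction capability, for arbitrary positive integer scaling factors.
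The lower bound is the triangle inequality.
For the upper bound, we add the weights of a prefix and a suffix that overlap in one position.
Locating this position improves the bound when the heavily scaled blocks have small total weight, and replacing the prefixes by a shortest path removes the need for linearity and for a common alphabet.

\end{document}
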